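# Table vs. Greedy: The Limits of Table-Based Influence Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sabato, Azaria and Hazon proposed TAB, a dynamic programming algorithm for seeding two messages in a social network and, more generally, for maximizing a monotone bisubmodular function under a size constraint. They conjectured that its approximation ratio is very close to the 1/2 of the greedy algorithm, but proved no guarantee. We show that, with exact function values, its ratio on monotone bisubmodular functions lies between $2/5$ and $2e/(4e+1)<0.458$, whatever the tie-breaking. Thus TAB is strictly worse than greedy in the worst case.

For the natural extension of TAB to $k$ messages, the ratio lies between $1/(k+0.582)$ and $1/k$. This upper bound holds on influence instances where greedy is almost optimal, for any fixed monotone submodular utility in which every two messages are strict substitutes. Finally, against solutions that give one of two messages a vanishing share of the budget, the ratio tends to exactly 1/2 on influence instances with monotone submodular utilities, and is at least 0.44 on all monotone bisubmodular functions.

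## KEYWORDS

Influence maximization, Bisubmodular functions, Approximation ratio

## 1 INTRODUCTION

A campaign on a social network often has several advertisements to choose from. It must then decide both whom to contact and what to send. Sabato, Azaria and Hazon [12] model this task as Utility Based Influence Maximization (UBIM). Under natural conditions on the utilities the objective is monotone and bisubmodular, so the greedy algorithm obtains half of the optimum.

Greedy may regret the message it chose for an early seed. To avoid this, Sabato et al. introduce the table-based algorithm TAB. For every pair $(i,j)$, TAB stores one solution with $i$ seeds of the first message and $j$ of the second, obtained by greedily extending a neighboring cell. TAB outperforms greedy in their experiments, and they recommend its lazy implementation, ETAB, for any monotone bisubmodular objective. They prove that its ratio is at most 1/2 and expect the true value to be very close to this bound.

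It may seem that TAB cannot lose to greedy, since it tries both messages at every step. However, a promising solution can be overwritten by one that is slightly better now and has almost nothing left to gain. We show that this can happen repeatedly, and we bound the resulting loss. Our contributions, all for exact function values and arbitrary tie-breaking, are as follows.

- **TAB is not a 1/2-approximation.** We construct monotone bisubmodular functions on which its ratio is at most $2e/(4e+1)+\varepsilon$ (Theorem 6.2). We also prove that it always obtains $2/5$ of the optimum (Theorem 5.3).
- **With $k$ messages the ratio is $(1+o(1))/k$.** We construct influence instances on which the $k$-dimensional table obtains about $1/k$ of the optimum while greedy is almost optimal (Theorem 6.1). A guarantee of $1/(k+0.582)$ nearly matches this (Theorem 5.2).
- **The two-message examples are close to the worst of their type.** In both, TAB loses to a solution that spends almost all of the budget on one message. Against such solutions TAB obtains $1/2-\varepsilon$ on UBIM instances, which is tight, and more than 0.44 in general (Theorem 5.4).

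The functions of Theorem 6.2 are not UBIM objectives. We do not determine the exact ratio for two messages.

## 2 RELATED WORK

Kempe et al. [6] analyze influence maximization through submodularity, using the greedy analysis of Nemhauser et al. [9]. Ohsaka and Yoshida [10] treat several messages, and prove that greedy is a 1/2-approximation for every monotone $k$-submodular function under a total size constraint.

Iwata et al. [5] give a $k/(2k-1)$-approximation for the unconstrained monotone problem, and Chen [2] shows that this ratio is optimal in the value oracle model. Chen et al. [3] obtain 1/2 under a size constraint even without monotonicity. A UBIM objective has more structure: it is submodular on all node-message pairs, so the matroid algorithm of Calinescu et al. [1] applies. Kolmogorov [7] gives, in another context, a bisubmodular function with no submodular extension. The same distinction underlies our Theorems 5.4 and 6.2.

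Evolutionary algorithms also keep one good solution for each size. Friedrich and Neumann [4] show that, with one label, overwriting a solution by a better one preserves the greedy guarantee. Our Lemma 5.1 is this argument along a line of the table. Qian et al. [11] obtain 1/2 for $k$ labels with an evolutionary algorithm that includes local search.

To our knowledge, the only earlier bound for TAB is the upper bound of 1/2 in [12, Lemma 5.2].

## 3 PRELIMINARIES

### 3.1 Monotone $k$-submodular functions

A *tuple* $S=(S_1,\dots,S_k)$ consists of disjoint subsets of a finite set $V$ of nodes. Nodes in $S_t$ have *label* $t$, and nodes in no $S_t$ are *unassigned*. Given a function $f$ on tuples, the *gain* of an unassigned node with label $t$ is the change in $f$ when the node is added to $S_t$.

The function is *monotone $k$-submodular* if all gains are nonnegative and no gain increases when other nodes are assigned. This is the characterization of Ward and Živný [13], and bisubmodular means $k=2$. The restriction of $f$ to the subtuples of any fixed tuple is then an ordinary monotone submodular function. We assume that the empty tuple has value 0, so these restrictions are subadditive.

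### 3.2 The independent cascade model with several messages

Each edge of a directed graph on $V$ is live for message $t$ with a given probability, independently for all edges and messages. A node receives message $t$ if it is reachable from $S_t$ along edges that are live for $t$. A node that receives the set of messages $I$ yields utility $u(I)$, and $\sigma(S)$ is the expected total utility.

Throughout, $u$ is rational, monotone and submodular, with $u(\emptyset)=0$. For $k=2$ this is the condition $\max(u_1,u_2)\le u_{1,2}\le u_1+u_2$ of [12]. We call $\sigma$ a *UBIM objective*.

The definition of $\sigma$ also makes sense for overlapping seed sets. Given the live edges, each seed-message pair contributes a fixed set of messages to each node, and the node's utility is $u$ of their union. Hence $\sigma$ is a monotone submodular function on all subsets of $V\times\{1,\dots,k\}$.

## 4 THE MODEL

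The input is a monotone $k$-submodular function $f$ and a budget $B\le |V|$. A tuple is *feasible* if it assigns at most $B$ nodes, and OPT is the largest feasible value.

A *$t$-step* adds to $S_t$ an unassigned node with the largest gain for label $t$. Greedy starts with the empty tuple and takes the best of the $k$ steps, $B$ times.

A *cell* is a vector $\mathbf i\in\mathbb Z_{\ge0}^k$ whose *level* $\sum_t i_t$ is at most $B$. Its *parents* are the cells $\mathbf i-\mathbf e_t$ with $i_t>0$.

> **Algorithm 1: TAB**
>
> 1. Store the empty tuple in cell $\mathbf 0$.
> 2. For every other cell $\mathbf i$, in order of level, apply a $t$-step to the tuple of each parent $\mathbf i-\mathbf e_t$. Store the most valuable of these *candidates* in $\mathbf i$.
> 3. Return the most valuable tuple of level $B$.

For $k=2$ this is Algorithm 2 of [12], and for larger $k$ it is the direct extension. Function values are exact, and every statement below holds however ties are broken. With exact values, lazy evaluation [8] also selects a node of largest gain, so the results cover ETAB.

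Let $F(\mathbf i)$ be the value stored in cell $\mathbf i$, and let $M$ be the value returned. The function $F$ is nondecreasing in each coordinate, so $F\le M$. We write $c=1-1/e$.

## 5 GUARANTEES

### 5.1 General bounds

**Lemma 5.1.** *Let $\mathbf i,\mathbf i+\mathbf e_t,\dots,\mathbf i+r\mathbf e_t$ be cells, and let $a\ge1$. Suppose that the tuple in each of the first $r$ cells can be brought to value at least $\Phi$ by adding at most $a$ nodes with label $t$. Then*
$$F(\mathbf i+r\mathbf e_t)\ge e^{-r/a}F(\mathbf i)+(1-e^{-r/a})\Phi .$$

*Proof.* If $F(\mathbf i)\ge\Phi$, the claim follows from monotonicity. Otherwise, by submodularity, a $t$-step from any of these cells $\mathbf j$ gains at least $(\Phi-F(\mathbf j))/a$. The next cell stores a value at least as large as that of this candidate, so
$$\Phi-F(\mathbf j+\mathbf e_t)\le(1-1/a)(\Phi-F(\mathbf j)).$$
Iterate, and use $(1-1/a)^r\le e^{-r/a}$. □

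**Theorem 5.2.** *For every monotone $k$-submodular function, $\mathrm{OPT}\le\left(k+\frac1{e-1}\right)M$.*

*Proof.* Let $O$ be optimal, and put $s_t=|O_t|/B$. If $s_t>0$, Lemma 5.1 along axis $t$ shows that $O_t$ alone has value at most
$$\frac{M}{1-e^{-1/s_t}}=M\left(1+\frac1{e^{1/s_t}-1}\right)\le M\left(1+\frac{s_t}{e-1}\right),$$
where the inequality uses the convexity of the exponential. Now use subadditivity and $\sum_t s_t\le1$. □

For two messages, the interior of the table gives more.

**Theorem 5.3.** *For every monotone bisubmodular function, $M\ge\frac25\mathrm{OPT}$.*

*Proof.* Let $O$ be optimal, and assume by symmetry that $b=|O_2|\le B/2$. If $b=0$, Lemma 5.1 gives $M\ge c\,\mathrm{OPT}$. Otherwise put $a=B-b$, $v_1=f(O_1,\emptyset)$ and $v_2=f(\emptyset,O_2)$. Then $\mathrm{OPT}\le v_1+v_2$, and the two axes give
$$v_1\le \frac{M}{1-e^{-B/a}},\qquad v_2\le \frac{M}{1-e^{-B/b}}.$$
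If $b\ge2B/5$, the sum is at most $(1.233+1.157)M$. If $B/5\le b\le2B/5$, it is at most $(1.402+1.090)M$. Both bounds are below $2.5M$.

Suppose that $b\le B/5$, so that $v_2\le1.007M$. Let $W=\max_{|Y|\le b}f(Y,\emptyset)$. Lemma 5.1 gives $F(b,0)\ge cW$ and $F(0,b)\ge cv_2$. Applying it from $(b,0)$ to $(B,0)$ gives
$$M/c\ge W/e+v_1.$$
A tuple $(S_1,S_2)$ in a cell $(i,b)$ reaches value at least $v_1-W$ when $O_1\setminus S_2$ is added to $S_1$. Applying the lemma from $(0,b)$ to $(a,b)$ therefore gives
$$M/c\ge v_2/e+v_1-W.$$
Eliminating $W$, we get $v_1+v_2/(e(e+1))\le M/c$. Thus $v_1+v_2\le1.582M+0.902v_2\le2.5M$. □

### 5.2 When one message takes almost all of the budget

**Theorem 5.4.** *For every $\varepsilon>0$ there is $\delta>0$ such that the following holds. Let $f$ be monotone and bisubmodular, and let $O$ be a feasible tuple with $\min(|O_1|,|O_2|)\le\delta B$. Then*
$$M\ge\left(\frac{e+1}{2e+3}-\varepsilon\right)f(O),$$
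*where $\frac{e+1}{2e+3}>0.4407$. If $f$ is a UBIM objective, then $M\ge(\frac12-\varepsilon)f(O)$.*

*Proof.* Fix a small $\tau>0$, and put $L=\lceil2/\tau\rceil$ and $\delta=\tau3^{-L}$. As above, we may assume that $1\le b=|O_2|\le\delta B$.

The sum $F(s,0)+F(0,s)$ is nondecreasing in $s$ and at most $2M$. Hence, for some $N\in\{b,3b,\dots,3^{L-1}b\}$, it grows by at most $\tau M$ between $N$ and $3N$. Note that $3N\le\tau B$. Put $\alpha=F(N,0)$ and $\beta=F(0,N)$. Lemma 5.1 with $a=r=2N$ shows that every set $Y$ of at most $2N$ nodes satisfies
$$f(Y,\emptyset)\le\alpha+2\tau M,\qquad f(\emptyset,Y)\le\beta+2\tau M. \tag{1}$$

Consider the tuple $(S_1,S_2)$ in a cell $(i,N)$ with $i\ge N$. It descends from the tuple of some cell $(N,j)$. Let $A\subseteq S_1$ be the first set of that ancestor, so $|A|=N$. Then
$$f(A,\emptyset)+f(\emptyset,S_2)\ge F(N,j)\ge\alpha.$$
Split $O_1$ into $P=O_1\cap S_2$ and $G=O_1\setminus S_2$, and define
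$$\Psi=f(S_1\cup G,S_2),$$
$$\lambda_1=f(A\cup P,\emptyset)-f(A,\emptyset),\qquad \lambda_2=f(\emptyset,S_2\cup O_2)-f(\emptyset,S_2).$$
By (1), $\lambda_1+\lambda_2\le\beta+4\tau M$.

If $f$ is a UBIM objective, we may use overlapping sets, and submodularity gives
$$f(O)\le f(S_1\cup O_1,S_2\cup O_2)\le\Psi+\lambda_1+\lambda_2.$$
For general $f$ we average two inequalities that use only disjoint sets:
$$f(O)\le f(\emptyset,O_2)+f(A\cup O_1,\emptyset)\le\beta+2\tau M+\Psi+\lambda_1,$$
$$f(O)\le f(P,\emptyset)+f(G,S_2\cup O_2)\le\alpha+2\tau M+\Psi+\lambda_2.$$
In both cases $\Psi\ge f(O)-\theta\alpha-\beta-4\tau M$, where $\theta=0$ for UBIM and $\theta=1/2$ in general.

Write $\lesssim$ for an inequality that holds up to an absolute constant times $\tau M$. Apply Lemma 5.1 from $(N,N)$ to $(B-N,N)$ with $a=B$. Since $F(N,N)\ge\beta$ and $f(O)\le2.5M$, we obtain
$$\beta/e+c\,(f(O)-\theta\alpha-\beta)\lesssim M.$$
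As $\beta\le M$, $c>1/e$ and $1+c-1/e=2c$, this gives
$$f(O)\lesssim2M+\theta\alpha. \tag{2}$$
For small enough $\tau$, this proves the UBIM claim.

For the general claim, apply Lemma 5.1 from $(N,0)$ to $(B,0)$ with $\Phi=f(O_1,\emptyset)\ge f(O)-M-2\tau M$. This gives $\alpha/e+c(f(O)-M)\lesssim M$, that is,
$$\alpha\lesssim(2e-1)M-(e-1)f(O).$$
Substituting in (2) yields $(e+1)f(O)\lesssim(2e+3)M$. □

## 6 EXAMPLES

Both constructions use the same mechanism. An early node, with a suitable label, makes a block of valuable nodes redundant. Tuples with that label hold a small lead while the block is used up. A *delay block* of almost worthless nodes then passes the lead to another label, which makes the next valuable block redundant.

### 6.1 Influence instances with $k$ messages

Two distinct messages $s,t$ are *strict substitutes* if $u(\{s,t\})<u(\{s\})+u(\{t\})$. This holds for the utilities $(2,1,2.5)$ in the experiments of [12], and for the objective of [10], which counts the nodes that receive any message.

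**Theorem 6.1.** *Fix $k\ge2$, $\varepsilon>0$, and a monotone submodular utility in which every two messages are strict substitutes. There is a UBIM instance, on a two-layer graph with probabilities in $\{0,1\}$, on which TAB obtains at most $(1/k+\varepsilon)\mathrm{OPT}$ and greedy obtains at least $(1-\varepsilon)\mathrm{OPT}$.*

*Proof.* Write $u_t=u(\{t\})$ and $\pi_{s,t}=u_s+u_t-u(\{s,t\})$. All these numbers are positive, including $\pi_{t,t}=u_t$. Fix an integer $r\ge2$ with $r\pi_{s,t}\ge\max(u_s,u_t)$ for all $s,t$. Let $n$ be large compared with $k$ and $r$. Put $K=k^2r+k$ and $w_\ell=n^{-2\ell-1}$.

*The function.* The *sources* are a node $y$ and the blocks $O_1,D_1,O_2,\dots,D_{k-1},O_k$, where $|O_\ell|=n^{2\ell}$ and $|D_\ell|=2krn^{2\ell}$. The budget is the number of sources. Let $\varphi$ be the sum of the following contributions of the assigned sources.

- The node $y$ with label $t$ contributes $1+(K-t)/n$.
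- A node of $O_\ell$ contributes $w_\ell$. It also earns a *prize* of $n^{-2\ell}$ if it has label $\ell$ and $y$ does not.
- A node of $D_\ell$ contributes $w_\ell/2$, reduced by $w_\ell/(2r)$ if $y$ has label $\ell$.

The reductions over all of $D_\ell$ add up to $k/n$. Every tuple has value at most $k+O(1/n)$.

Any first step selects $y$. After that, gains in $O_\ell$ lie in $[w_\ell,2n^{-2\ell}]$ and gains in $D_\ell$ lie in $[w_\ell/4,w_\ell/2]$. Thus steps of every label use up the blocks in the listed order. Greedy gives $y$ label 1 and collects all prizes in $O_2,\dots,O_k$, so its value is at least $k$.

*The table.* Let $s_\ell$ be the number of sources that precede $O_\ell$, including $y$. Since $s_\ell=O(n^{2\ell-2})$, we have $\sum_\ell s_\ell n^{-2\ell}<1/n$. We prove by induction on the level $s$ that, for every $\ell$, the tuple in a cell $\mathbf i$ has two properties:

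1. If $i_\ell\ge s_\ell$ and $s\le s_\ell+|O_\ell|$, then $y$ has label $\ell$.
2. It earns fewer than $s_\ell$ prizes in $O_\ell$.

Both hold at level 0. Suppose that the hypothesis of property 1 holds. If $s=s_\ell$, all assigned nodes have label $\ell$. If $s>s_\ell$, some parent also has $\ell$-th coordinate at least $s_\ell$, so some candidate gives $y$ label $\ell$. All candidates have the same number of nodes in each block. They contain all of $D_1,\dots,D_{\ell-1}$ and no other delay node. Apart from prizes and a common term, a candidate in which $y$ has label $t$ is therefore worth
$$-t/n\ \text{ if }t\ge\ell,\qquad -(t+k)/n\ \text{ if }t<\ell.$$
So label $\ell$ leads by at least $1/n$. By property 2 for the parents, the prizes of any candidate are worth less than $1/n$. This proves property 1.

For property 2, the count can exceed that of the parent only if the last node earned a prize in $O_\ell$. In that case $s\le s_\ell+|O_\ell|$ and $y$ does not have label $\ell$. Property 1 gives $i_\ell<s_\ell$, and the count is at most $i_\ell$.

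It follows that every stored tuple has value at most $1+O(1/n)$.

*The network.* An edge *carries* $t$ if its probability is 1 for message $t$ and 0 for the others. Let $\Lambda$ be a large integer that makes all counts below integral. Add the following sinks.

- For each $v\in O_\ell$, add $\Lambda n^{-2\ell}/u_\ell$ sinks with edges from $v$ and from $y$, both carrying $\ell$.
- For each $v\in D_\ell$ and each $t$, add $\Lambda w_\ell/(2r\pi_{t,\ell})$ sinks with an edge from $v$ carrying $t$ and an edge from $y$ carrying $\ell$.

A group of the second type is worth at most $\Lambda w_\ell/2$ to either of its sources alone. When both reach it, it is worth exactly $\Lambda w_\ell/(2r)$ less than the sum. In particular, $y$ alone with label $\ell$ earns at most $\Lambda(1+k^2r/n)$ from the sinks. So no single labeled source earns more than $\Lambda$ times its value under $\varphi$. Add private sinks, with edges carrying the appropriate label, to make these values equal.

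The sinks now yield exactly $\Lambda\varphi$ on every tuple of sources. Extend $\varphi$ by ignoring sinks that are chosen as seeds. Only the seeds themselves are unaccounted for, so $|\sigma-\Lambda\varphi|\le B\max_I u(I)$ on feasible tuples. For large $\Lambda$, every strict inequality between feasible values of $\varphi$ thus holds for $\sigma$ as well. Sinks have gain 0 under $\varphi$ and are never selected. Any run of TAB or greedy on $\sigma$ is therefore a run on $\varphi$ with some tie-breaking, and the theorem follows for large $n$. □

For $k=2$, the tuple $(O_1,O_2)$ is almost optimal and $|O_1|/B\to0$. Hence the bound of 1/2 in Theorem 5.4 is tight.

### 6.2 Below one half with two messages

**Theorem 6.2.** *For every $\varepsilon>0$ there are a monotone bisubmodular function and a budget for which*
$$M\le\left(\frac{2e}{4e+1}+\varepsilon\right)\mathrm{OPT}.$$

We use two early nodes, $z$ and $x$. One of their four labelings is used by a good solution. Each of the other three makes a different block redundant, and these three divide the table among themselves.

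Let $n\ge100$, and put
$$B=n^7+n^5+n^3+n+2,\qquad \eta=(1-n^{-7})^B.$$
Then $1/3<\eta<1/2$, and $\eta\to1/e$ as $n\to\infty$. Table 1 lists the nodes. The objective is $f=f_0+h$, where the steering term $h$ is the total weight of the assigned nodes. Summing the table shows that $h\le30/n$.

| Nodes | Number | Weight with label 1 | Weight with label 2 |
|---|---|---|---|
| $z$ | 1 | $4/n$ | $2/n$ |
| $x$ | 1 | $3/n$ | $2/n$ |
| $P$ | $n$ | 0 | $3n^{-2}$ |
| $D_1$ | $n+1$ | 0 | $2n^{-2}$, halved if $x\in S_1$ |
| $X$ | $n^3$ | 0 | $3n^{-4}$ |
| $D_2$ | $2n^3+1$ | 0 | $2n^{-4}$, halved if $z\in S_1$ |
| $J$ | $B$ | 0 | $n^{-8}$ |
| $Q$ | $n^5$ | $3n^{-6}$ | 0 |
| $D_3$ | $n^2+1$ | $2n^{-6}$, halved if $z\in S_2$ | 0 |
| $H$ | $B$ | $n^{-8}$ | 0 |
| $G$ | $n^7$ | 0 | 0 |

*Table 1: The nodes and their individual weights in $h$.*

To define $f_0$, write $[\cdot]$ for an indicator and put
$$p=\frac{|P\cap S_1|}{n},\qquad q=\frac{|Q\cap S_2|}{n^5},\qquad \xi_t=\eta[x\in S_t]+(1-\eta)\frac{|X\cap S_t|}{n^3},$$
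$$g=1-\left(1-\frac{|G\cap S_1|}{n^7}\right)(1-n^{-7})^{|H\cap S_1|}.$$
These quantities lie in $[0,1]$, and disjointness gives $\xi_1+\xi_2\le1$. Let
$$f_0=\begin{cases}
\xi_1+\xi_2+\eta p+q+g & \text{if } z\text{ is unassigned},\\
1+\eta\min(1,[x\in S_1]+p)+q+\min(1,\xi_2+g) & \text{if } z\in S_1,\\
1+\xi_1+\eta p+\min(1,\xi_2+q)+g & \text{if } z\in S_2.
\end{cases}$$

**Lemma 6.3.** *The function $f$ is monotone and bisubmodular.*

*Proof.* The function $h$ is additive, minus nonnegative multiples of products of two indicators. Its gains therefore never increase. They are nonnegative, because each halving removes only half of a weight, and the total halving caused by $x$ or $z$ is at most that node's own weight.

The functions $p,q,\xi_1,\xi_2$ are additive. The function $g$ is the probability that $S_1$ meets a random set that contains one uniform node of $G$ and, independently, each node of $H$ with probability $n^{-7}$. It is thus monotone and submodular. Truncation at 1 preserves these properties, so each line of $f_0$ is monotone and bisubmodular in the nodes other than $z$.

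Truncation also does not increase gains. Hence every gain in the second or third line is at most the corresponding gain in the first. This says that assigning $z$ increases no other gain. Equivalently, assigning another node does not increase a gain of $z$.

Finally, the gains of $z$ are nonnegative. The second line is at least $1+\eta p+q+g$, and so is the third. The first line is at most this amount, because $\xi_1+\xi_2\le1$. □

We now determine the whole table. Nodes in one block are interchangeable, so we identify tuples that differ by permutations within blocks. Form the lists
$$L_1=(Q,D_3,H),\qquad L_2=(P,D_1,X,D_2,J).$$
A tuple is *regular* if both $z$ and $x$ are assigned and, for each $t$, the other nodes of $S_t$ form a prefix of $L_t$. Its *kind* is the label of $z$ followed by the label of $x$. A regular tuple is determined by its kind and its cell. It satisfies
$$p=q=0,\qquad X\cap S_1=G\cap S_1=\emptyset,\qquad g\le1-\eta.$$
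Put
$$j_1=|P|+|D_1|+1,\qquad j_2=|P|+|D_1|+|X|+|D_2|+2,\qquad i_1=|Q|+|D_3|+1.$$

**Lemma 6.4.** *Every cell $(i,j)$ of level at least 2 stores a regular tuple. Its kind is*

- *11, if $i\ge2$ and $j<j_1$;*
- *22, if $i=0$, or if $i<i_1$ and $j\ge j_2$;*
- *12, otherwise.*

*Proof.* Any first step selects $z$. Any second step selects $x$, which adds $\eta$ to $f_0$ with either label. In cell $(1,1)$, kind 12 has value $1+\eta+6/n$ and kind 21 has value $1+\eta+5/n$. This proves the claim at level 2, and we continue by induction.

*Steps from a regular tuple.* In a regular tuple of kind 11, 12 or 22, all gains are zero except possibly the following.

With label 1:

- $P$ gains $\eta/n$ in kinds 12 and 22.
- $X$ gains $(1-\eta)n^{-3}$ in kind 22.
- $Q$ gains $3n^{-6}$, and $D_3$ gains $n^{-6}$ or $2n^{-6}$.
- $G$ gains at most $n^{-7}$, and $H$ gains exactly $n^{-8}$ more than $G$.

With label 2:

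- $P$ gains $3n^{-2}$, and $D_1$ gains $n^{-2}$ or $2n^{-2}$.
- $X$ gains between $3n^{-4}$ and $n^{-3}$, and $D_2$ gains $n^{-4}$ or $2n^{-4}$.
- $Q$ gains at most $n^{-5}$, and gains zero in kind 22 once $X$ is used up.
- $J$ gains $n^{-8}$.

The blocks $H$ and $J$ are never used up. Therefore a $t$-step appends the next node of $L_t$, with three possible exceptions:

(a) a 1-step from kind 12 or 22 before $P$ is used up;

(b) a 1-step from kind 22 before $X$ is used up;

(c) a 2-step from kind 11 or 12 after $D_2$ is used up and before $Q$ is.

*Parents of the claimed kind.* Every cell of level at least 3 has a parent of the kind claimed for that cell. No step from such a parent is exceptional:

- In kind 11, $j<j_1$, so $D_2$ is not used up.
- In kind 22, such a 1-step has $j\ge j_2$, so $P$ and $X$ are used up.
- In kind 12, such a 1-step has $j\ge j_1$, so $P$ is used up. Such a 2-step after $D_2$ is used up leads to a cell with $j\ge j_2$. Then $i\ge i_1$, so $Q$ is used up.

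Thus these parents all propose the claimed tuple.

*Parents of another kind.* Let $m_\ell$ be the number of assigned nodes of $D_\ell$. We use two identities.

In a tuple of kind 11 with no node of $X$, changing the label of $x$ to 2 leaves $f_0=1+\eta+g$ unchanged, since $g\le1-\eta$. So $f$ changes by
$$(m_1-n)\,n^{-2}. \tag{3}$$
In a tuple of kind 22 with no node of $H$, changing the label of $z$ to 1 leaves $f_0=1+\xi_2$ unchanged. So $f$ changes by
$$(2n^3-m_2)\,n^{-4}+m_3\,n^{-6}. \tag{4}$$

There are five cases in which a cell has a parent of another kind. In each, the claimed tuple is obtained from that parent by relabeling $x$ or $z$ and then appending one list node. We show that this adds strictly more than the parent's own step. The counts $m_\ell$ refer to that parent.

1. *Cell $(1,j)$ with $2\le j<j_2$, and parent $(0,j)$ of kind 22.* Here $m_2\le2n^3$ and $m_3=0$. By (4), relabeling adds $(2n^3-m_2)n^{-4}\ge0$, and the appended node adds at least $n^{-4}$. If $m_2=0$, the total exceeds $2/n$, while the parent's step gains less than $1/n$. If $m_2>0$, then $P$ and $X$ are used up, and the step gains only $3n^{-6}$.

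2. *Cell $(2,j)$ with $1\le j<j_1$, and parent $(1,j)$ of kind 12.* Here $m_1\le n$. By (3), relabeling adds $(n-m_1)n^{-2}\ge0$, and the appended node adds at least $n^{-2}$. If $m_1=0$, the total exceeds $1/n$, while the step gains less than $1/n$. If $m_1>0$, then $P$ is used up, and the step gains only $3n^{-6}$.

3. *Cell $(i,j_1)$ with $i\ge2$, and parent $(i,j_1-1)$ of kind 11.* Here $m_1=n+1$ and no node of $X$ is assigned. By (3), relabeling adds $n^{-2}$, while the step gains at most $n^{-3}$.

4. *Cell $(i,j_2)$ with $1\le i<i_1$, and parent $(i,j_2-1)$ of kind 12.* Here $m_2=2n^3+1$ and $m_3\le n^2$. By (4), relabeling adds $(n^2-m_3)n^{-6}\ge0$, and the appended node adds at least $n^{-6}$. If $m_3=0$, the total exceeds $n^{-4}$, while the step gains at most $n^{-5}$. If $m_3>0$, then $Q$ is used up, and the step gains only $n^{-8}$.

5. *Cell $(i_1,j)$ with $j\ge j_2$, and parent $(i_1-1,j)$ of kind 22.* Here $m_2=2n^3+1$, $m_3=n^2+1$, and no node of $H$ is assigned. By (4), relabeling adds $n^{-6}$, while the step gains at most $n^{-7}+n^{-8}$.

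In every case TAB stores the claimed tuple. □

*Proof of Theorem 6.2.* By Lemma 6.4, the returned tuple has one of three kinds.

- In kind 11 it contains no node of $X$, so $f_0=1+\eta+g\le2$.
- In kind 22 it contains no node of $H$, so $f_0=1+\xi_2\le2$.
- In kind 12, $f_0=1+\min(1,\xi_2+g)\le2$.

Thus $M\le2+30/n$. On the other hand, the tuple
$$O=(\{x\}\cup P\cup X\cup G,\ \{z\}\cup Q)$$
assigns exactly $B$ nodes and has $f_0(O)=4+\eta$. Hence
$$\frac{M}{\mathrm{OPT}}\le\frac{2+30/n}{4+\eta}\longrightarrow\frac{2}{4+1/e}=\frac{2e}{4e+1}.\qquad\square$$

Here $|O_2|/B\to0$. By Theorem 5.4, no example with this property can lower the constant below 0.4407, and for large $n$ the function $f$ is not a UBIM objective.

## 7 CONCLUSION & FUTURE WORK

Keeping one solution for each split of the budget loses the worst-case guarantee of greedy. With two messages, the ratio of TAB on monotone bisubmodular functions is between 0.4 and 0.458. With $k$ messages it is $(1+o(1))/k$, even on influence instances that greedy solves almost optimally. Our instances are very large, and they do not conflict with the experiments of [12]. They do give a reason to run greedy alongside TAB and return the better solution, which restores the ratio 1/2.

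Two questions remain open. The first is the exact ratio of TAB on monotone bisubmodular functions. The second is whether TAB obtains half of the optimum on every two-message UBIM instance. By Theorem 5.4, in any family of UBIM instances with ratio bounded below 1/2, optimal solutions must give both messages a constant share of the budget.
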